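# From Stability to Welfare: A Three-Quarters Law for Almost Stable Matchings in Uniformly Random Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulated decentralized markets often trade a few blocking pairs for higher welfare. We determine the rate of this exchange in the marriage market with $n$ agents per side and independent uniform utilities. Utility is measured in units of $n^{-1/2}$, in which the best stable matching leaves the average agent $1+o(1)$ short of the maximum. Suppose that a blocking pair is tolerated when its two gains lie in a downward-closed region covering area $\varepsilon$ of the unit square, where $\varepsilon$ lies between $(\log^9 n)/n$ and a small constant. We prove that, with high probability, the best admissible matching improves on the best stable matching by $\Theta(\varepsilon^{3/4})$. In the same range, a budget of $\varepsilon n$ arbitrary blocking pairs is worth $\varepsilon^{3/4}$ up to a factor $O(\log^{3/4}(1/\varepsilon))$. The upper bounds rest on a rigidity theorem: every admissible matching with bounded average shortfall agrees with an exactly stable matching on all but an $O(\sqrt\varepsilon)$ fraction of couples. This order is attained.

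## 1 Introduction

Since Gale and Shapley (1962), stability has been the standard requirement in two-sided matching. Axtell and Kimbrough (2008) asked how much welfare it costs, and found in simulations that decentralized search can outperform deferred acceptance while leaving some pairs blocking. Fan et al. (2026) observed the same pattern with language-model agents that learn who will accept them. Their protocol reaches mutual welfare 56.01 with about 16 blocking pairs, against 54.87 for deferred acceptance. Their theorems concern individual proposals and rematchings, and leave market-level welfare open.

Such comparisons can combine two effects. Deferred acceptance selects an extreme stable matching, so some welfare may be recovered with no instability at all. Only the gain over the *best* stable matching is bought with blocking pairs. We ask how large that gain can be for a given amount of instability, whatever procedure produces the matching.

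In uniformly random markets, both ends of this frontier have been studied. The best stable matching has average rank $(1+o(1))\sqrt n$ (Pittel, 1992). Statistical physics predicts about $0.81\sqrt n$ for the unconstrained optimum (Dzierzawa and Oméro, 2000). To our knowledge, the rate at which the frontier leaves its stable end was not known.

We make three contributions, all for balanced markets with independent uniform utilities and tolerance $\varepsilon$ between $(\log^9 n)/n$ and a small constant.

- **A three-quarters law.** Every monotone tolerance rule of size $\varepsilon$ is worth $\Theta(\varepsilon^{3/4})$. This covers switching costs and the proposal threshold of Fan et al. The same exponent governs the number of blocking pairs, where our bounds differ by a logarithmic factor.
- **Rigidity.** Among matchings with bounded scaled loss, almost stable matchings are close to exactly stable ones. For tolerance rules, the sharp distance is of order $\sqrt\varepsilon$.
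- **A construction attaining both orders.** Each tolerated pair is used to reroute a chain of about $\varepsilon^{-1/2}$ couples. The return per blocking pair therefore grows without bound as blocking pairs become rare.

Appendix A discusses earlier work. Appendix B contains the formal statements and proofs.

## 2 Random Markets with Tolerated Instability

### 2.1 Utilities and Welfare

There are $n$ men and $n$ women. The utilities $U_{m_i}(w_j)$ and $U_{w_j}(m_i)$ are independent and uniform on $[0,1]$. Define the *losses*
$$X_{ij}=\sqrt n\,\bigl(1-U_{m_i}(w_j)\bigr),\qquad Y_{ij}=\sqrt n\,\bigl(1-U_{w_j}(m_i)\bigr).$$
In a matching $M$, let $x_i$ and $y_j$ be the losses of man $i$ and woman $j$. Let $a$ and $b$ be their respective averages, and put
$$L(M)=\frac{a+b}{2}.$$
Mutual welfare is then $1-L(M)/\sqrt n$.

The pair $(i,j)$ *blocks* $M$ if both of its *gains* $(x_i-X_{ij},\,y_j-Y_{ij})$ are positive. Let $L^*$ be the least value of $L$ over stable matchings. With high probability $L^*=1+o(1)$, so $L^*-L(M)$ is asymptotically the fraction of the stable shortfall that $M$ removes. We write $\delta(M,\mu)$ for the fraction of men whose partners differ in $M$ and $\mu$.

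All matchings below are perfect. If being single has utility zero, this loses nothing in our optimization problems, because pairing up singles can only reduce losses and gains.

### 2.2 Tolerance Rules

A *tolerance rule* is a downward-closed set $\Gamma\subseteq(0,\infty)^2$. Its *size* is the area of $\Gamma\cap(0,1]^2$. A matching is *$\Gamma$-stable* if the gains of each of its blocking pairs lie in $\Gamma$. Two examples, with $\theta<1$, are the following.

- **Switching cost $\theta$.** A pair deviates only if both members gain more than $\theta$. The rule is $\{\min(u,v)\le\theta\}$, of size $2\theta-\theta^2$.
- **Proposal threshold $\theta$.** Either member proposes if their own gain exceeds $\theta$, and the other accepts any improvement. The rule is $\{\max(u,v)\le\theta\}$, of size $\theta^2$.

The second example is the rule of Fan et al. with $\theta=\sqrt n\,\epsilon_U$, zero reservation utilities and no permanent couples. Its $\Gamma$-stable matchings are those at which no eligible proposal would be accepted.

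The *total strength* of the blocking pairs of $M$ is the sum of their smaller gains. It is the cost of buying off each blocking pair separately.

## 3 The Welfare–Stability Frontier

### 3.1 What Does Instability Buy?

Put $\varepsilon_0=(\log^9n)/n$.

**Theorem (Informal).** *In the market of Section 2, there are absolute constants $c,C>0$ such that each row below holds with high probability.*

| Relaxation | Range | Largest value of $L^*-L(M)$ |
|---|---|---|
| Tolerance rule of size $\varepsilon$ | $\varepsilon_0\le\varepsilon\le c$ | $\Theta(\varepsilon^{3/4})$ |
| Switching cost $\theta$ | $\varepsilon_0\le\theta\le c$ | $\Theta(\theta^{3/4})$ |
| Proposal threshold $\theta$ | $\varepsilon_0\le\theta^2\le c$ | $\Theta(\theta^{3/2})$ |
| Total strength at most $\sigma n$ | $\varepsilon_0^2\le\sigma\le c$ | $\Theta(\sigma^{3/8})$ |
| At most $\beta n$ blocking pairs | $\varepsilon_0\le\beta\le c$ | between $c\beta^{3/4}$ and $C(\beta\log\frac1\beta)^{3/4}$ |

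Each upper bound holds for all matchings at once. It therefore applies to the outcome of any protocol, including protocols with learning and random commitment.

### 3.2 How Far Is Almost Stable from Stable?

For a rule of size $\varepsilon\in[\varepsilon_0,c]$, every $\Gamma$-stable matching with bounded $L$ is within distance $O(\sqrt\varepsilon)$ of a stable matching. Some are at distance $\Omega(\sqrt\varepsilon)$ from all stable matchings.

This also measures the effect of using simulated utilities. Errors of size $\theta$ in the losses can move a stable outcome with bounded $L$ a distance of order $\sqrt\theta$ from the true stable set, and no further (Corollary B.5).

### 3.3 Where Does the Exponent Come From?

The following heuristic guides the proofs. Breaking one couple of the best stable matching starts chains of displaced agents. Along such a chain, total loss behaves like a random walk with negligible drift. A well-chosen chain of length $\ell$ therefore saves about $\sqrt\ell$.

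With $\varepsilon n$ chains, a fraction $\varepsilon\ell$ of the agents move, and each chain meets about $\varepsilon\ell^2$ others. Meetings between chains that favor opposite sides create new blocking pairs. This limits $\ell$ to about $\varepsilon^{-1/2}$, and the saving per agent to $\varepsilon\sqrt\ell=\varepsilon^{3/4}$.

## 4 Discussion

In uniformly random markets, the welfare cost of stability is continuous but has unbounded slope at exact stability. A vanishing number of blocking pairs per agent removes only a vanishing fraction of the shortfall. Yet the first blocking pairs are far more valuable than a linear estimate suggests.

For simulation studies, this supports reporting the best stable matching alongside deferred acceptance. In the present model, deferred acceptance has average rank of order $n/\log n$ (Pittel, 1989), so almost all of its shortfall can be removed without a single blocking pair. Appendix C records the limits of the analysis.

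## References

- D. Aldous and A. Percus (2003). Scaling and universality in continuous length combinatorial optimization. *PNAS* 100.
- E. Anshelevich, S. Das and Y. Naamad (2013). Anarchy, stability, and utopia: creating better matchings. *Auton. Agents Multi-Agent Syst.* 26.
- I. Ashlagi, M. Braverman and G. Zhao (2023). Welfare distribution in two-sided random matching markets. arXiv:2302.08599.
- R. Axtell and S. Kimbrough (2008). The high cost of stability in two-sided matching. *World Congress on Social Simulation*.
- J. Boudreau and V. Knoblauch (2013). Preferences and the price of stability in matching markets. *Theory and Decision* 74.
- J. Chen, P. Skowron and M. Sorge (2019). Matchings under preferences: strength of stability and trade-offs. arXiv:1902.10535.
- M. Dzierzawa and M.-J. Oméro (2000). Statistics of stable marriages. *Physica A* 287.
- W. Fan, X. Nie, Z. Shi, X. Meng, S. Zeng, P. Gao, Y. Hu and Z. Dai (2026). From preference to reciprocity: decentralized matching with empirically grounded LLM-agent based modeling. arXiv:2609.34679.
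- I. Fernandez Abad, S. Klumper and G. Schäfer (2026). Beyond stability: improved efficiency guarantees for $\alpha$-stable matchings. arXiv:2607.17949.
- D. Gale and L. Shapley (1962). College admissions and the stability of marriage. *Amer. Math. Monthly* 69.
- Y. Gonczarowski, N. Nisan, R. Ostrovsky and W. Rosenbaum (2014). A stable marriage requires communication. arXiv:1405.7709.
- R. Irving and P. Leather (1986). The complexity of counting stable marriages. *SIAM J. Comput.* 15.
- D. Knuth (1976). *Mariages stables*. Presses de l'Université de Montréal.
- M. Krivelevich and B. Sudakov (2013). The phase transition in random graphs: a simple proof. *Random Structures Algorithms* 43.
- C. Lennon and B. Pittel (2009). On the likely number of solutions for the stable marriage problem. *Combin. Probab. Comput.* 18.
- B. Pittel (1989). The average number of stable matchings. *SIAM J. Discrete Math.* 2.
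- B. Pittel (1992). On likely solutions of a stable marriage problem. *Ann. Appl. Probab.* 2, 358–401.
- B. Pittel and K. Rudov (2025). Stable matchings with switching costs. arXiv:2507.14362.

## A Related Work

### A.1 Welfare under Relaxed Stability

Axtell and Kimbrough (2008) and Boudreau and Knoblauch (2013) examine the welfare cost of stability. Anshelevich et al. (2013) and Fernandez Abad et al. (2026) prove worst-case guarantees for multiplicative relaxations. Chen et al. (2019) study the complexity of optimizing over nearly stable matchings.

Gonczarowski et al. (2014) distinguish having few blocking pairs from being close to a stable matching. Theorem B.1 shows that, for matchings with bounded $L$ in a uniformly random market, the first property implies the second.

### A.2 Random Matching Markets

Pittel (1992) proved that the two sides' total ranks have product asymptotic to $n^3$ in every stable matching. Ashlagi et al. (2023) obtain exponential welfare distributions in logit markets. Their result extends to matchings that become stable after deleting $n^{1/2-\Omega(1)}$ couples. Pittel and Rudov (2025) locate the switching cost at which the expected number of admissible matchings becomes superpolynomial. These are the closest earlier results. They concern leading-order distributions and counts, whereas we study the gain over the best stable matching.

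### A.3 Techniques

Lemma B.6 is a variant of known estimates, proved with Knuth's (1976) integral formula. Lemma B.8 uses the rotations of Irving and Leather (1986), which Pittel (1992) also applied to random markets. Lemma B.9 extends the two-matching integral used by Lennon and Pittel (2009) to a pair in which one matching is unstable. The use of depth-first search to find a long path follows Krivelevich and Sudakov (2013). Aldous and Percus (2003) introduced related scaling exponents for near-optimal solutions of random optimization problems.

## B Theoretical Analysis of the Frontier

### B.1 Overview of the Results

- **R1.** Almost stable matchings with bounded loss are close to stable ones.
- **R2.** This closeness limits their welfare advantage.
- **R3.** A cycle of displacement chains attains both bounds for tolerance rules.
- **R4.** The frontier of Section 3.1 follows.
- **R5.** Stable outcomes with bounded loss have square-root sensitivity to errors in utilities.

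Rules and parameters are deterministic and may depend on $n$. "Whp" means with probability tending to one. Positive constants $c,C$ may change from line to line. They are absolute, except that they may depend on a fixed loss bound $K$ when one is present.

### B.2 Formal Results

Let $\varepsilon\ge\varepsilon_0$. Let $z:(0,\infty)^2\to[0,1]$ be nonincreasing in each argument, with $\int_{(0,1]^2}z\le\varepsilon$. Define
$$H(M)=\varepsilon+\frac1n\sum_{(i,j)\text{ blocks }M}\log\frac1{z(x_i-X_{ij},\,y_j-Y_{ij})}.$$

**Theorem B.1 (R1: Rigidity).** *Fix $K\ge1$. Whp, for every matching $M$ with $L(M)\le K$ there is a stable $\mu$ with $\delta(M,\mu)\le C\sqrt{H(M)}$.*

**Theorem B.2 (R2: Welfare bound).** *Whp every matching $M$ satisfies $L(M)\ge L^*-CH(M)^{3/4}$.*

**Theorem B.3 (R3: Construction).** *Let $\Gamma$ have size $\varepsilon\in[\varepsilon_0,c]$. Whp there is a $\Gamma$-stable matching $M$ with at most $\varepsilon n$ blocking pairs such that*
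$$L(M)\le L^*-c\,\varepsilon^{3/4},\qquad \delta(M,\mu)\ge c\sqrt\varepsilon\ \text{ for every stable }\mu.$$

**Corollary B.4 (R4: The frontier).** *Each row of the table in Section 3.1 holds whp in its stated range.*

**Corollary B.5 (R5: Perturbed utilities).** *Fix $K\ge2$ and let $\theta\in[\varepsilon_0,c]$. Whp, every matching with $L\le K$ that becomes stable after changing each loss by at most $\theta$ is within distance $C\sqrt\theta$ of a stable matching. Whp some such matching is at distance at least $c\sqrt\theta$ from all stable matchings.*

### B.3 Proofs

Put $\tau=(\log n/n)^{1/4}$ and $\Lambda=\log^2n$. Besides standard probability inequalities, we use one external result.

**Fact (Pittel, 1992).** *Whp there is a stable matching in which the sum of all $2n$ agents' ranks of their partners is $(2+o(1))n^{3/2}$.*

Given $X_{ij}$, man $i$'s rank of $j$ is $1+\mathrm{Bin}(n-1,X_{ij}/\sqrt n)$. By Chernoff's bound, whp $\sqrt nX_{ij}\le2\,\mathrm{rank}+C\log n$ for all $i,j$, and likewise for women. Hence $L^*\le3$ whp.

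#### Stable matchings and their surroundings

Call loss vectors $(x,y)$ *regular* if $|ab-1|\le7\tau^2$ and each of the vectors $x/a$ and $y/b$ has:

- maximum at most $100\log n$;
- mean square within $n^{-1/3}$ of $2$, and mean fourth power at most $25$;
- at most $n/7$ entries that are at most $1/8$.

**Lemma B.6.** *For large $n$, the expected number of stable matchings is at most $n^6$. Whp all of them have regular losses.*

*Proof.* The expected number of stable matchings with losses in a set $E\subseteq[0,\sqrt n]^{2n}$, with women indexed by their partners, is
$$\frac{n!}{n^n}\int_E\prod_{i\ne j}\Bigl(1-\frac{x_iy_j}n\Bigr)\le\frac{n!}{n^n}\int_E\exp\Bigl(-nab+\frac1n\sum_ix_iy_i\Bigr).$$
Round $a,b$ up to multiples $\bar a,\bar b$ of $n^{-2}$. This gives at most $2n^5$ cells. In a cell put $u=\bar a\bar b$, so that $nab\ge nu-1$.

Multiply the integrand by $\exp(2n-\sum x_i/\bar a-\sum y_i/\bar b)\ge1$. The integral becomes an expectation over independent exponential variables with means $\bar a$ and $\bar b$. Since $e^{2t}\le1+7t$ on $[0,1]$, Cauchy–Schwarz bounds the contribution of the cell by
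$$C\sqrt n\,e^{-nh(u)+4u}\,\mathbb P_{\exp}(E)^{1/2}\le C\sqrt n\,e^{-nh(u)/2}\,\mathbb P_{\exp}(E)^{1/2},$$
where $h(u)=u-1-\log u$ and we used $u\le2h(u)+2$. Summing over cells proves the first claim.

If $|ab-1|>7\tau^2$, then $nh(u)\ge20\log n$. The other regularity conditions are scale invariant, and they fail for independent exponentials with probability $O(n^{-20})$, by Chernoff's and Rosenthal's inequalities. Summing over cells proves the second claim. ∎

Condition on a matching $\mu$ being stable with losses $(x,y)$, and relabel the women so that $\mu(i)=i$. The points $(X_{ij},Y_{ij})$ with $i\ne j$ are then independent and uniform on $[0,\sqrt n]^2\setminus([0,x_i]\times[0,y_j])$. Call this the *planted law*. Lemma B.6 and Markov's inequality give the following.

**Transfer principle.** If a property fails with planted probability at most $n^{-7}$ for all $(x,y)$ in some class, then whp it holds for every stable matching with losses in that class.

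The *Poisson market* around $(x,y)$ is a bipartite multigraph. It contains the $n$ edges of $\mu$. In addition, each $(i,j)\in[n]^2$ carries an independent Poisson process of intensity $1/n$ on $(0,\infty)^2\setminus([0,x_i]\times[0,y_j])$. Each point $(X,Y)$ is an edge with those losses. Matchings and blocking edges are defined as before.

**Lemma B.7.** *Suppose all $x_i,y_j\le\Lambda/2$. For every event $\mathcal A$ determined by the edges in the box $[0,\Lambda]^2$,*
$$\mathbb P_{\rm planted}(\mathcal A)\le e^{10\log^8n}\,\mathbb P_{\rm Poisson}(\mathcal A)+e^{-n}.$$

*Proof.* Put $v_{ij}=\Lambda^2-x_iy_j$. Consider a configuration with $k$ points in the box, on distinct off-diagonal pairs. Its Poisson density is $n^{-k}\exp(-\sum v_{ij}/n)$, with the sum over all pairs. Its planted density is at most $(n-\Lambda^2)^{-k}\exp(-\sum v_{ij}/n)$, with the sum over empty off-diagonal pairs.

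The ratio of planted to Poisson density is thus at most $\exp((3k+n)\Lambda^2/n)$. Under the planted law, $k\le3n\Lambda^2$ except with probability $e^{-n}$. ∎

An edge $(i,j)$ outside $\mu$ is *positive* if $Y<y_j$, *negative* if $X<x_i$, and *neutral* otherwise. Stability excludes edges that are both positive and negative.

Man $i$'s *first* positive edge is the one with least $X$. Write $f(i)$ for its woman and $x_i+\xi_i$ for his loss on it. Symmetrically, woman $j$'s first negative edge leads to a man $g(j)$ and gives her loss $y_j+\eta_j$.

In the Poisson market, $\xi_i$ is exponential with rate $b$. Independently of $\xi_i$, we have $f(i)=j$ with probability $y_j/(nb)$, and that woman's gain is uniform on $(0,y_j)$. The symmetric statements hold for $\eta_j$ and $g(j)$. All $2n$ first edges and the neutral edges are mutually independent.

**Lemma B.8.** *Fix $K\ge6$. Whp there is a sequence of stable matchings, all with $L\le K+1$, that starts with $b\ge K$, ends with $a\ge K$, and has consecutive distances at most $\sqrt{\varepsilon_0}$. Moreover, whp*
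$$(L^*)^2\le1+8\tau^2, \tag{1}$$
*and the best stable matching has $|a-1|,|b-1|\le C\tau$.*

*Proof.* Plant regular losses with $L\le K$. Then $a,b\ge c$, and all losses are at most $\Lambda/2$. Man $i$ has no positive edge with $X\le x_i+\Lambda/2$ with probability at most $\prod_{j\ne i}(1-\Lambda y_j/(2n))\le e^{-c\Lambda}$. Outside these events, $f$ is defined everywhere and so has a cycle.

Give each man $i$ on the cycle the woman $f(i)$. No woman becomes worse off, and no man passes over a positive edge. The new matching is therefore stable.

In the Poisson market, the expected number of $t$-cycles of $f$ is at most the probability that $t$ independent samples from the law $y_j/(nb)$ are distinct. By Maclaurin's inequality, this is at most $e^{-t(t-1)/(2n)}$. By Lemma B.7, a cycle in the box longer than $n\sqrt{\varepsilon_0}$ has planted probability at most $e^{-c\log^9n}$.

By transfer, whp every stable matching with $L\le K$ has a stable neighbor within distance $\sqrt{\varepsilon_0}$, with larger $a$ and smaller $b$. Each of $a$ and $b$ changes by at most $\Lambda\sqrt{\varepsilon_0}$. The same holds with the sides exchanged.

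Start from a stable matching with $L\le3$, and move in each direction until $L$ first exceeds $K$. The decreasing coordinate stays at most $6$, so the other ends above $2K-6\ge K$. This gives the sequence.

Along the sequence $a-b$ changes sign, so somewhere $|a-b|\le2\Lambda\sqrt{\varepsilon_0}$. The identity $L^2=ab+(a-b)^2/4$ and regularity give (1). Applied to the best stable matching, the same identity gives $(a-b)^2\le60\tau^2$, which proves the last claim. ∎

#### Comparing an unstable matching with a stable one

Let $\mu$ be stable, labeled as the identity, with losses $(x,y)$. Let $M$ have losses $(x',y')$, and put $\delta=\delta(M,\mu)$. Classify each couple $(i,i)$ dissolved by $M$ according to how its members fare in $M$.

| Man | Woman | Number of couples |
|---|---|---|
| worse | better | $np$ |
| better | worse | $nq$ |
| worse | worse | $nr$ |
| better | better | $ns$ |

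Thus $\delta=p+q+r+s$. No couple of $M$ consists of two better-off agents, since it would block $\mu$. Hence $p+s\le p+r$, that is, $s\le r$.

Let $a_0$, $A^+$ and $A^-$ be the averages over all men of $\min(x_i,x_i')$, $(x_i'-x_i)^+$ and $(x_i-x_i')^+$. Define $b_0$, $B^+$ and $B^-$ in the same way for women, and put $w=a_0b_0$. Set
$$D(u,v)=\frac{(u-v)^2}{4(u+v)},\qquad D(0,0)=0,$$
and
$$\begin{aligned}\Psi={}&D(w,1-\delta)+A^+B^++D(b_0A^+,p+r)+D(b_0A^-,q+s)\\&+D(a_0B^+,q+r)+D(a_0B^-,p+s).\end{aligned}$$

**Lemma B.9.** *Fix $K$. Whp, for all stable $\mu$ and all $M$ with $L(\mu),L(M)\le K$,*
$$\Psi\le C\bigl(H(M)+\sqrt\varepsilon\,(\delta+A^++B^+)\bigr). \tag{2}$$

*Proof.* We may assume $\varepsilon\le1$ and restrict to regular $\mu$. Give $M$ the weight $e^{-n(H(M)-\varepsilon)}$, which is the product of $z$ over its blocking pairs.

The *profile* of $(\mu,M)$ consists of $p,q,r,s$ and the six averages, each average rounded up to a positive multiple of $1/n$. There are $O(n^{10})$ profiles. Since $D$ is Lipschitz, rounding changes $n\Psi$ by $O(1)$. We bound the expected total weight of the pairs with a given profile, using the rounded values from now on.

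*Choosing the matchings.* There are $n!$ choices of $\mu$ and a multinomial number of classifications. Better-off women take distinct worse-off men, and better-off men take distinct worse-off women. The remaining worse-off agents pair up. This gives at most $(np+nr)!\,(nq+nr)!/(nr-ns)!$ choices of $M$. With $n_0=n(1-\delta)$, the total number of choices is at most
$$\frac{n!^2}{n_0!}\cdot\frac{(2n^2\delta^2)^{nr}}{(nr)!^2}. \tag{3}$$
The losses on the edges of $\mu\cup M$ have joint density $n^{-n-n\delta}$.

*Pairs outside $\mu\cup M$.* Fix those losses. The points that block $\mu$ or $M$ at $(i,j)$ form a region of area
$$V_{ij}=x_iy_j+x_i'y_j'-\min(x_i,x_i')\min(y_j,y_j').$$
The pair contributes a factor $0$ if it blocks $\mu$, a factor $z$ if it blocks only $M$, and a factor $1$ otherwise. By monotonicity, the integral of $z$ over $(0,x_i']\times(0,y_j']$ is at most $\varepsilon(1+x_i')(1+y_j')$. The expected factor is therefore at most
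$$\exp\bigl(-V_{ij}/n+\varepsilon(1+x_i')(1+y_j')/n\bigr).$$
These factors are independent. Summing over all $n^2$ pairs gives
$$\frac1n\sum_{i,j}V_{ij}=n\bigl(w+b_0A^++b_0A^-+a_0B^++a_0B^-+A^+B^++A^-B^-\bigr)+O(1).$$

We must remove the edges of $\mu\cup M$ from this sum. Each agent is on at most two of them, and $V_{ij}\le\max(x_i,x_i')\max(y_j,y_j')$. Also $\max(x_i,x_i')^2\le2x_i^2+2\sqrt n(x_i'-x_i)^+$, and likewise for women. By regularity, these edges contribute at most $C+2\sqrt n(A^++B^+)$. Since $\sqrt n\le n\sqrt\varepsilon$, the product of the expected factors is at most
$$\exp\Bigl(-n\bigl(w+b_0A^++b_0A^-+a_0B^++a_0B^-+A^+B^+\bigr)+Cn\bigl(\varepsilon+\sqrt\varepsilon(A^++B^+)\bigr)\Bigr). \tag{4}$$

*Integrating the losses.* Use as coordinates each agent's smaller loss and, for agents who change partner, the absolute difference of their two losses. The Jacobian is $1$. The smaller losses range over a set of volume at most
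$$\frac{(na_0)^n(nb_0)^n}{n!^2}. \tag{5}$$

For $u>0$ and $v\ge0$, put $t=(v-u)/(2(u+v))\in[-\frac12,\frac12]$. The inequality $\log(1+t)\ge t-t^2$ gives
$$v\log(1+t)-tu\ge D(u,v). \tag{6}$$
Apply this with $u=b_0A^+$ and $v=p+r$, and put $\lambda=b_0(1+t)$. The differences $d_i$ of the $nv$ worse-off men satisfy
$$e^{-nu}\,\mathbf 1\Bigl\{\sum d_i\le nA^+\Bigr\}\le e^{ntu-\lambda\sum d_i}\le b_0^{-nv}e^{-nD(u,v)}\prod_i\lambda e^{-\lambda d_i}.$$
Treat the other three groups of differences in the same way. The powers of $a_0$ and $b_0$ multiply to $w^{-n\delta}$, and the differences become independent exponentials with rates at most $C$.

Each of the $nr$ couples with both members worse off blocks $M$, and its gains are its two differences. An exponential variable with rate at most $C$, where $C\ge1$, stochastically dominates a uniform variable on $(0,1/C)$. Each such couple thus has expected weight at most $C^2\varepsilon$.

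*Collecting terms.* Multiply (3), the density, (4) and (5), and integrate the differences as above. Two groups of factors simplify:
$$\frac{(nw)^{n_0}e^{-nw}}{n_0!}\le e^{-nD(w,1-\delta)},\qquad\frac{(C\varepsilon n^2\delta^2)^{nr}}{(nr)!^2}\le e^{Cn\delta\sqrt\varepsilon}.$$
The first inequality is the Poisson Chernoff bound together with (6). The second uses $u^k/k!^2\le e^{2\sqrt u}$. The expected total weight of the profile is therefore at most
$$\exp\Bigl(-n\Psi+Cn\bigl(\varepsilon+\sqrt\varepsilon(\delta+A^++B^+)\bigr)\Bigr).$$
By Markov's inequality, whp no profile has total weight above $n^{11}$ times this bound. A single pair has weight $e^{-n(H(M)-\varepsilon)}$. Taking logarithms and using $n\varepsilon\ge\log n$ gives (2). ∎

The term $A^+B^+$ is useful only when both sides contain many worse-off agents. Call $(\mu,M)$ *balanced* if $|(p+r)-(q+s)|\le2\sqrt\varepsilon$.

**Lemma B.10.** *Assume (1) and (2). Let $(\mu,M)$ be balanced, with $L(\mu),L(M)\le K$ and $H=H(M)\le c$. Then $\delta\le C\sqrt H$. If also $L(M)\le L^*$, then*
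$$L(\mu)-L(M)\le C\bigl(\sqrt{\delta H}+H\bigr). \tag{7}$$

*Proof.* If $D(u,v)\le\Psi$, then
$$|u-v|\le2\sqrt{\Psi(u+v)},\qquad u\le2v+36\Psi,\qquad v\le2u+36\Psi. \tag{8}$$
All six averages are at most $2K$, so (2) gives $\Psi\le C\sqrt H$, which is small.

Balance and $r\ge s$ show that $p+r$ and $q+r$ are both at least $\delta/2-\sqrt\varepsilon$. Since $\min(A^+,B^+)\le\sqrt\Psi$, (8) yields
$$\delta\le C(\sqrt\Psi+\sqrt\varepsilon).$$
In particular $\delta$ is small. Then (8) gives $w\ge1/4$, so $a_0,b_0\ge c$ and $A^+,B^+\le C(\delta+\Psi)$.

Substituting into (2) gives $\Psi\le C(H+\sqrt{\varepsilon\Psi})$. Hence $\Psi\le CH$ and $\delta\le C\sqrt H$.

Put $E=\sqrt{\delta H}+H$. By (8) and $r\ge s$,
$$\begin{aligned}2\bigl(L(M)-L(\mu)\bigr)&=A^+-A^-+B^+-B^-\\&\ge\frac{p+r-q-s}{b_0}+\frac{q+r-p-s}{a_0}-CE\\&\ge\frac{(p-q)(a_0-b_0)}{w}-CE.\end{aligned}$$
Also $w\ge1-C\sqrt H$ by (8). If $L(M)\le L^*$, then (1) gives
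$$(a_0-b_0)^2\le4L(M)^2-4w\le C\sqrt H.$$
Thus $|p-q|\,|a_0-b_0|\le C\delta H^{1/4}\le C\sqrt{\delta H}$, which proves (7). ∎

#### Proof of Theorems B.1 and B.2

Both statements are trivial when $H(M)>c$. Let $L(M)\le K$, and take the sequence of Lemma B.8 with parameter $64K$.

In $M$, at most a quarter of the men have loss above $8K$. In the last stable matching, regularity shows that at most a seventh have loss at most $8K$. More than half of the men therefore prefer $M$, and $(p+r)-(q+s)<0$.

In the same way, more than half of the women prefer $M$ to the first stable matching. There $p+r\ge p+s>1/2$, so the difference is positive.

The difference changes by at most $2\sqrt{\varepsilon_0}$ per step. Some $\mu$ in the sequence therefore makes $(\mu,M)$ balanced. Lemmas B.9 and B.10, with loss bound $64K+1$, prove Theorem B.1.

For Theorem B.2 we may assume $L(M)\le L^*\le2$. Take $K=2$. By (7), $L^*-L(M)\le L(\mu)-L(M)\le CH(M)^{3/4}$. ∎

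#### Proof of Theorem B.3

Replace $\Gamma$ by $\Gamma\cap(0,1]^2$. Work in the Poisson market around regular losses with $|a-1|,|b-1|\le C\tau$. With failure probability $e^{-c\log^9n}$, we construct a $\Gamma$-stable matching that has at most $\varepsilon n$ blocking edges and improves $L$ by $c\varepsilon^{3/4}$.

All its edges will lie in $[0,\Lambda]^2$, so any edge that blocks it lies there too. Lemmas B.7 and B.8 and the transfer principle then carry the construction to the best stable matching of the original market.

**Step 0: Increments and ideal walks.** Reveal all $\xi_i$ and $\eta_i$, and nothing else. Call $i$ a *source* if $(\xi_i,\eta_i)\in\Gamma$. This has probability between $\varepsilon/8$ and $2\varepsilon$. Let $F$ consist of the sources and the indices with $\max(\xi_i,\eta_i)>\Lambda/2$. Except with probability $e^{-c\log^9n}$:

- there are at least $\varepsilon n/10$ sources, and $|F|\le4\varepsilon n$;
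- $\sum_jy_j\xi_j/(nb)=1/b+O(n^{-1/3})$ and $\sum_ix_i\eta_i/(na)=1/a+O(n^{-1/3})$;
- the averages of $\xi_i^4$ and $\eta_i^4$ are at most $C$.

These follow respectively from Chernoff's bound, Bernstein's inequality, and Hoeffding's inequality after truncation at $n^{1/20}$. Fix such values.

The *mass* of a set of indices is the sum of $x_i+y_i$ over the set. By Hölder's inequality, $F$ has mass at most $C\varepsilon^{3/4}n$.

Consider a walk $i_0,\ i_1=f(i_0),\ i_2=f(i_1),\dots$. As long as it uses unrevealed values of $f$, it can be coupled to an *ideal walk*. In the ideal walk, the pairs $(i_k,\gamma_k)$ for $k\ge1$ are independent, $i_k$ has law $y_j/(nb)$, and the gain $\gamma_k$ of woman $i_k$ is uniform on $(0,y_{i_k})$. Put
$$S_t=\sum_{k=1}^t(\xi_{i_k}-\gamma_k).$$
Regularity and Hölder's inequality give three facts.

1. The steps of $S$ have mean $1/b-b+O(n^{-1/3})=O(\tau)$ and bounded third absolute moment. Their variance is at least $c$, because $\gamma_k$ is conditionally uniform.
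2. The variable $\xi_{i_k}$ has mean $1+o(1)$ and bounded variance. The mass of $i_k$ has bounded mean.
3. For any set $A$, $\mathbb P(i_k\in A)\le2\,\mathrm{mass}(A)/n$. Two given indices of the walk coincide with probability at most $3/n$.

The same facts hold for walks along $g$, whose partial sums we denote by $S'_u$.

Put $\ell=\lceil\varepsilon^{-1/2}\rceil$. Since $\varepsilon\ge\varepsilon_0$, we have $\ell\tau=o(\sqrt\ell)$ and $\ell^2=o(n)$. Over $O(\ell)$ steps, the drift is therefore negligible and repetitions have probability $o(1)$.

Constants below are chosen in the order $C_0,c_0,p_0,C_1,d,T,\kappa$. The upper bound on $\varepsilon$ is chosen last.

**Step 1: Tails.** From each of $\lceil c_0\varepsilon n\rceil$ sources $j_0$ in turn, follow $g$ for $\ell$ steps. Stop early just before entering $F$, entering an index visited by this or an earlier trial, or making the mass of the non-source indices of the walk exceed $C_0\ell$.

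A completed walk $j_0,\dots,j_\ell$ is a *tail* if
$$\max_{u\le\ell}S'_u\le C_0\sqrt\ell,\qquad \ell/2\le\sum_{u=0}^{\ell}\eta_{j_u}\le2\ell.$$
The probability of entering $F$ or an earlier trial is at most $C(\varepsilon^{1/4}+c_0C_0)$. Markov's, Kolmogorov's and Chebyshev's inequalities control the other requirements. For large $C_0$ and small $c_0$, each trial yields a tail with conditional probability at least $1/2$.

Except with probability $e^{-c\varepsilon n}$, we obtain between $c_0\varepsilon n/4$ and $\varepsilon n$ disjoint tails. We identify each tail with its source.

**Step 2: Testing a tail.** Put $m=T\ell$, where $T$ is a large integer, and $N=\lfloor\kappa\varepsilon n\rfloor$. The search in Step 3 tests at most $2N$ tails, each at most once. It declares at most $(d+1)N$ tails *active*. A tail is active before it is tested and remains active afterwards.

To test $v$, follow $f$ from $i_0=v$ for $2m$ steps. Stop early just before entering $F$, an active tail, or an index visited by this or an earlier test. Also stop before the mass of the non-source indices exceeds $C_1m$. Call positions $t<m$ *early* and positions $m\le t\le2m$ *late*. A completed path is *good* if:

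- $S_t\le-\sqrt m$ at every late position;
- the early and late sums of $\xi_{i_t}$ both lie in $[m/2,2m]$;
- it shares indices with at most $C_1T$ tails.

The ideal walk meets the first condition with probability at least $2p_0$, for an absolute constant $p_0>0$. Indeed, by the Berry–Esseen theorem, $S_m$ is below any fixed negative multiple of $\sqrt m$ with probability bounded away from zero. Kolmogorov's inequality controls the next $m$ steps.

The expected mass of the walk is $O(m)$, and its expected number of steps on tails is $O(T)$. So the mass condition and the third condition rarely fail when $C_1$ is large. The second condition fails with probability $O(1/m)$. The probability of entering a forbidden index is at most
$$C(T\varepsilon^{1/4}+\kappa T^2+\kappa Td)+o(1).$$
For small $\kappa$ and $\varepsilon$, the path is therefore good with conditional probability at least $p_0$.

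A *conflict* is a neutral edge $(i,j)$ with $X<x_i+\xi_i$ and $Y<y_j+\eta_j$. The number of conflicts at $(i,j)$ is Poisson with mean $\xi_i\eta_j/n$.

After finding a good path, reveal the conflicts between its men and the women on all tails. None has been examined before, because different tests visit disjoint sets of indices. The numbers of early and late conflicts with the various tails are independent Poisson variables, with means in $[\lambda,64\lambda]$, where
$$\lambda=\frac{T}{4\varepsilon n}.$$

The path *touches* a tail if they share an index or have a conflict. A tail is *free* if it is not active and has not been touched by the path of an earlier successful test. A free tail is *reachable* if it shares no index with the current path, has no early conflict with it, and has a late conflict with it.

The test *succeeds* if its path is good and:

- it has no conflict with an active tail;
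- it touches at most $(C_1+192)T$ tails;
- at least $d$ tails are reachable.

Given a good path, the first requirement fails with probability at most $128\lambda(d+1)N\le1/6$, for small $\kappa$. The expected number of conflicts is at most $32T$, so the second fails with probability at most $1/6$.

For small $\kappa$, at least $c_0\varepsilon n/10$ tails are free and disjoint from the path. Each is independently reachable with probability at least $\lambda/2$. The expected number reachable is at least $c_0T/80$. For large $T$, the third requirement also fails with probability at most $1/6$.

Each test thus succeeds with conditional probability at least $p_0/2$. We take $d=\lceil8/p_0\rceil$, and also require $\sqrt T\ge C_0+3$.

**Step 3: A long cycle of tails.** Keep a stack, initially empty. A tail becomes active when it is pushed. Repeat the following $N$ times.

1. If the stack is empty, push a free tail.
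2. Pop the top tail and test it.
3. If the test succeeds, push $d$ reachable tails, called its *children*.

Except with probability $e^{-cN}$, at least $p_0N/4$ tests succeed. Then at least $2N$ tails are pushed, and at least $N$ remain on the stack. Because the search is depth-first, all remaining tails are children of members of one line $v_1,v_2,\dots$ of successfully tested tails, in which each is a child of its predecessor.

Put $h_0=\lfloor N/(4d)\rfloor$. At least $N/2$ remaining tails have a parent $v_h$ with $h>2h_0$. Test $\lfloor N/2\rfloor$ of them without pushing anything. Say that such a test *closes* if its path is good and has exactly one conflict with active tails, which is a late conflict with one of $v_1,\dots,v_{h_0}$. Its conditional probability of closing is at least
$$p_0\,h_0\lambda\,e^{-128\lambda(d+1)N}\ge c.$$
Except with probability $e^{-cN}$, some test closes. Let it be the test of a child $v$ of $v_h$, with its conflict on $v_\alpha$. We obtain a cyclic sequence
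$$v_\alpha,\ v_{\alpha+1},\ \dots,\ v_h,\ v$$
of between $h_0$ and $N+1\le\varepsilon n$ sources.

The paths and tails of these sources are pairwise disjoint, except that each path shares its source with its own tail. Among these tails, each path has conflicts with the cyclically next one only, and those conflicts are late. To see this for the path of $v_k$, note that its own tail and all earlier tails were active when it was tested. The next tail was reachable. All later tails were still free after its test succeeded. For the path of $v$, the claim follows from the definition of closing.

**Step 4: The matching.** Consider a path $i_0,i_1,\dots$ in the cycle and the next tail $j_0,j_1,\dots$. Choose a conflict $(i_t,j_u)$ between them with $t$ least, then $u$ least, then $X$ least. Rematch as follows.

- For $k<t$, man $i_k$ takes woman $i_{k+1}$ by his first positive edge.
- Man $i_t$ takes woman $j_u$ by the chosen conflict.
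- For $k<u$, woman $j_k$ takes man $j_{k+1}$ by her first negative edge.

Do this for every link of the cycle, and keep all other couples of $\mu$. The man of each source is rematched by its path, and the woman by its tail. Every other index used has both members rematched within one link. The result is a perfect matching $M$, and all its edges lie in $[0,\Lambda]^2$.

The worse-off agents in a link are the men $i_0,\dots,i_t$ and the women $j_0,\dots,j_u$. Each loses at most the corresponding $\xi$ or $\eta$. We check the four kinds of edges.

- A positive edge cannot block $M$, since no man does worse than on his first positive edge.
- A negative edge cannot block $M$, by symmetry.
- A blocking neutral edge would be a conflict between two worse-off agents. By Step 3 they belong to the same link. The choice of $t$, $u$ and $X$ excludes this.
- An edge of $\mu$ blocks $M$ only if both members are worse off, so only at a source $v'$ of the cycle. Its gains are at most $(\xi_{v'},\eta_{v'})$ and hence lie in $\Gamma$.

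Thus $M$ is $\Gamma$-stable and has at most $\varepsilon n$ blocking edges.

Sources have $\xi,\eta\le1$, and $t$ is late. Each link therefore changes the total loss by at most
$$2+S_t+S'_u\le2-\sqrt m+C_0\sqrt\ell\le-\sqrt\ell.$$
There are at least $h_0$ links, so $L$ falls by at least $h_0\sqrt\ell/(2n)\ge c\varepsilon^{3/4}$. This completes the construction.

**Step 5: Distance from the stable set.** Return to the original market, and take $z=\mathbf 1_\Gamma$, so that $H(M)=\varepsilon$. Let $\mu'$ be any stable matching with $\delta=\delta(M,\mu')\le\sqrt\varepsilon$.

Since $L(M)\le2$ and $\delta\le1/4$, at least half of each side has loss at most $16$ in $\mu'$. Regularity then gives $L(\mu')\le128$. The pair $(\mu',M)$ is balanced, so (7) gives
$$c\varepsilon^{3/4}\le L(\mu')-L(M)\le C(\sqrt{\delta\varepsilon}+\varepsilon).$$
For small $\varepsilon$, this forces $\delta\ge c\sqrt\varepsilon$. ∎

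#### Proof of Corollary B.4

For a tolerance rule, apply Theorem B.2 with $z=\mathbf 1_\Gamma$, together with Theorem B.3. Switching costs and proposal thresholds are special cases.

For total strength, take $z(u,v)=\exp(-\min(u,v)/\sqrt\sigma)$ and $\varepsilon=2\sqrt\sigma$. Every admissible matching has $H\le3\sqrt\sigma$, which gives the upper bound. For the lower bound, apply Theorem B.3 to the switching-cost rule of size $\sqrt\sigma$. It gives at most $n\sqrt\sigma$ blocking pairs, each with smaller gain at most $\sqrt\sigma$.

For the number of blocking pairs, take $z\equiv\beta$ and $\varepsilon=\beta$. Then $H\le\beta+\beta\log(1/\beta)$, which gives the upper bound. The lower bound is Theorem B.3 for any rule of size $\beta$. ∎

#### Proof of Corollary B.5

If $M$ is stable after the perturbation, each of its original blocking pairs has smaller gain at most $2\theta$. Apply Theorem B.1 with $z$ the indicator of that rule and $\varepsilon=4\theta$.

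Conversely, let $M$ be given by Theorem B.3 for switching cost $\theta$. Lowering each agent's loss for their partner in $M$ by $\theta$ makes $M$ stable. ∎

## C Limitations and Future Directions

### C.1 Limitations

For the plain count of blocking pairs, we determine the exponent but leave a factor $\log^{3/4}(1/\beta)$ between the bounds. The other rows of the table are tight up to constants, which we have not optimized.

The model is balanced and has independent uniform utilities. The results are asymptotic and do not predict the numbers in the correlated $50\times50$ experiment of Fan et al. Rigidity is proved for bounded $L$, which excludes outcomes as one-sided as those of deferred acceptance. The construction starts from the best stable matching and looks ahead along displacement chains. We do not show that a myopic protocol attains it.

### C.2 Future Directions

We expect that the logarithm in the counting bound can be removed. Other natural questions are whether the rescaled gain converges to a constant, and whether the exponent persists in logit markets. It would also be useful to know whether agents who observe only acceptances and rejections can reach the frontier.
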